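# A One-Input MAV That Hovers at Every Pose without Internal Forces: Design, Dynamics, and Local SE(3) Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Six inputs are commonly regarded as the minimum for an aerial vehicle that must hold an arbitrary position and orientation. We prove that one is enough. The vehicle consists of an arbitrary rigid body, one drag-balanced thrust unit on a passive pendulum link pivoted at the body's center of mass, and five passive tuned masses. These masses must be sufficiently stiffly sprung, weakly damped, and light. The thrust magnitude is the only input. In the multibody model, every pose in $SE(3)$ is a static equilibrium without internal forces, and a periodically updated state feedback makes it locally asymptotically stable. The error decays exponentially, with a prefactor proportional to the square root of the initial error. The same feedback follows every sufficiently slow pose trajectory with small error and tolerates small disturbances. The square root is optimal: for every smooth model with fewer than six inputs, any larger power fails at almost every pose. We also prove that five identical slender pendulum propellers on viscous ball joints, in a balanced nondegenerate layout, can locally stabilize every pose with no servomotors or tuned masses. The results are theoretical and give no numerical design thresholds.

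## I. INTRODUCTION

A Multirotor Aerial Vehicle (MAV) that can rest in the air at any orientation can point a sensor or a tool in any direction. Existing designs pay for this ability with extra motors, with thrusts that partly cancel each other, or with both. This paper determines how much of that cost is unavoidable.

#### Research Problems and Related Work

Ali, Sablé, Gabellieri, and Franchi [1] ask for a vehicle with four properties:

- as few actuators as possible (Input-dimension);
- a static equilibrium at every pose (Equilibria);
- total thrust equal to the weight at those equilibria (Internal-force);
- asymptotic stabilizability of each of them (Stabilizability).

They take the minimum number of actuators to be six, the dimension of $SE(3)$. Their PenduMAV has four propellers and two servomotors. They set aside the design in which every propeller swings passively, because its planar version is not feedback linearizable [2].

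Six inputs are needed to assign the six components of the wrench independently. The last three properties do not ask for that. We therefore ask how many inputs those three properties require, and whether the all-passive design can have them.

#### State of the Art

The established actuator counts come from conditions on the allocation matrix. In that framework, static hovering needs four fixed propellers [3]. Omnidirectionality needs seven fixed unidirectional propellers [4], or six inputs if the propellers can tilt [5].

Vehicles with fewer actuators achieve weaker goals. The single-actuator vehicle of Zhang, Mueller, and D'Andrea [6] controls its position while its body spins. Closest to our aim, Paulos, Caraher, and Yim [7] emulate full actuation with two motors by exciting hinged blades once per revolution. They demonstrate orientation tracking near level hover, with the tilt sustained by the modulation. Selecting a motion by selecting a resonance is also used in single-actuator ground robots [8]. We know of no earlier vehicle with fewer than six inputs that is proved to have the three properties.

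The control method builds on known ideas. Second-order terms can supply directions missing from the linearization. This is the power series method of Coron and Crépeau [9], and Coron and Rivas [10] use quadratic approximations to construct time-varying feedback. Periodically updated open-loop signals are used by Morin and Samson [11], following Bennani and Rouchon. Lemma 1 below is a version of these ideas, proved in full. The new step is a passive mechanism for which the second-order test succeeds, with one input, at every orientation.

#### Contributions

1. **Equilibria and Internal-force properties.** We give a one-input design with a static equilibrium free of internal forces at every pose (Proposition 1).
2. **Stabilizability property.** For every base and link as in Sec. II, and suitably tuned masses, all these equilibria are locally stabilizable by sampled feedback. Every sufficiently slow pose trajectory can be followed with small error (Theorem 1).
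3. **Input-dimension property.** The minimum number of inputs is therefore one. If each motor drives at most one propeller, with nonzero drag, the minimum number of motors is two. Improving the square root in our estimate requires six inputs (Proposition 2).
4. **The all-passive design.** With identical slender links on viscous ball joints and a balanced layout, this design is locally stabilizable wherever a rank-four condition holds. Five propellers can meet the condition at every pose (Theorem 2).

**Table I. Nomenclature**

| Symbol | Description |
|---|---|
| $e_3$, $P$ | Upward unit vector; horizontal projection $I-e_3e_3^T$ |
| $p,R,\omega$ | Position, attitude, and world-frame angular velocity of the base |
| $d,\varpi$ | Unit axis and world-frame angular velocity of the link |
| $w_j$, $y_j=Rw_j$ | Displacement of tuned mass $j$ in the base and world frames |
| $M$, $f$, $\gamma=f/M$ | Total mass, thrust, and specific thrust |
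| $\Lambda,\eta,\varepsilon$ | Frequency, damping, and mass scales of the tuned masses |
| $\langle\cdot\rangle$ | Mean over one period |

## II. DESIGN AND DYNAMICAL MODEL

### A. Motivation

Attach a single pendulum thruster at the center of mass (CoM) of a rigid body. Every pose is then an equilibrium. However, the thrust line always passes through the overall CoM, so angular momentum is conserved and no feedback can stabilize the vehicle.

Now add a sprung mass whose damping depends on direction. A thrust ripple near its resonance makes it move obliquely, in general along an ellipse. This has three mean effects:

- Lateral motion in phase with the ripple produces roll and pitch torques.
- Elliptical motion, combined with the lag of the link, produces a yaw torque.
- Oblique shaking of the pivot turns the link relative to the base, as in Kapitza's pendulum.

These effects have $2+1+2=5$ components, exactly the number of missing inputs. The design must produce every combination of them, with either sign, at every attitude.

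### B. Mechanical Design

The *base* has mass $m_b>0$ and any positive definite inertia tensor $J$.

An axisymmetric *link* is attached at the base's CoM by a ball joint with viscous friction coefficient $b>0$. It has mass $m_p>0$, and its CoM is at $p-cd$, with $c>0$. Its transverse inertia about the pivot is $I_t\ge m_pc^2$, and its axial inertia is $I_a>0$. We write $\mu=m_pc$.

The link carries a *drag-balanced thrust unit*, which applies the force $fd$ at the pivot and no torque. An example is a coaxial pair of propellers with equal thrusts and opposite drag ratios. The pair can be geared to one motor, or driven by two motors that receive the same command.

Five *tuned masses*, each of mass $m_*$, translate relative to the base. Mass $j$ is at $p+Rw_j$. It has elastic energy $\frac12m_*\Omega_j^2|w_j|^2$ and Rayleigh dissipation function $\frac12m_*\dot w_j^TD_j\dot w_j$. The masses can be pictured as concentric rings whose rotational inertia is counted in $J$. We set $M=m_b+m_p+5m_*$ and $\varepsilon=m_*/M$, and we choose

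$$
\Omega_j=j\Lambda,\qquad D_j=\eta\,\Omega_jH_j,\qquad H_j=(3I+S_j)^{-1},\qquad j=1,\dots,5, \tag{1}
$$

where

$$
\begin{gathered}
S_1=\operatorname{diag}(1,-1,0),\qquad S_2=e_1e_2^T+e_2e_1^T,\qquad S_3=e_1e_3^T+e_3e_1^T,\\
S_4=e_2e_3^T+e_3e_2^T,\qquad S_5=-(S_1+S_2+S_3+S_4).
\end{gathered}
$$

For $j\le4$, the eigenvalues of $3I+S_j$ are $2,3,4$. The leading principal minors of $3I+S_5$ are $2,7,13$. Thus every $D_j$ is positive definite, and the dampers are passive.

As in [1], thrust is commanded directly. Joint limits, self-collision, wake interaction, and rotor angular momentum are not modeled.

### C. Equations of Motion

Let $a=\ddot p+ge_3$, $y=\sum_jy_j$, and $s=(\mu/M)d-\varepsilon y$. The overall CoM is at $p-s$. With $\sigma$ the axial rate of the link, put

$$
\varpi=d\times\dot d+\sigma d,\qquad h=I_t\,d\times\dot d+I_a\sigma d .
$$

The momentum balances for the vehicle, the tuned masses, the link, and the base are

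$$
\Sigma_1:\quad
\begin{cases}
a=\gamma d+\ddot s,\\
\ddot y_j+RD_j\dot w_j+\Omega_j^2y_j=-a,\\
\dot h=\mu\, d\times a-b(\varpi-\omega),\\
\frac{d}{dt}(RJR^T\omega)=b(\varpi-\omega)+\varepsilon M\sum_jy_j\times RD_j\dot w_j .
\end{cases} \tag{2}
$$

Since $I_t>\mu^2/(m_b+m_p)$, these equations can be solved for the accelerations, smoothly in $\varepsilon$ down to $\varepsilon=0$. The link's axial angle does not appear. The state $(p,R,d,y_j,\dot p,\omega,\varpi,\dot y_j)$ has dimension 47.

The angular momentum about the overall CoM is

$$
L=RJR^T\omega+h+\varepsilon M\sum_jy_j\times\dot y_j-Ms\times\dot s .
$$

By (2),

$$
\dot L=Ms\times\gamma d=-\varepsilon M\,y\times\gamma d. \tag{3}
$$

## III. EQUILIBRIA AND INTERNAL FORCES

Following [1], an equilibrium has *no internal forces* if its nonnegative thrust magnitudes add up to the weight.

**Proposition 1 (Equilibria).**

1. For every $(p_e,R_e)\in SE(3)$, the system $\Sigma_1$ has exactly one equilibrium with that pose and $f\ge0$. It has zero velocities, $d=e_3$, $y_j=-g\Omega_j^{-2}e_3$, and $f=Mg$. In particular, it has no internal forces.
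2. A vehicle whose only aerodynamic load comes from one propeller, with drag-to-thrust ratio $k\ne0$, has no static equilibrium.

*Proof.* At an equilibrium $a=ge_3$. The first three equations of (2) give $\gamma d=ge_3$, the stated $y_j$, and $\sigma=0$. The fourth then holds for every $R_e$. For Statement 2, force balance makes the thrust vertical and equal to $Mg$. The external moment about the vertical is then $kMg\ne0$. ∎

The next statement shows what is lost below six inputs. It is a quantitative form of the classical obstruction given by an uncontrollable zero eigenvalue.

**Proposition 2 (The cost of fewer than six inputs).** Let $\dot x=F(x,u)$ be a smooth system on a manifold, with $m<6$ real inputs, and let the pose be a smooth function of the state. Almost every pose has the following property. Let $(x_e,u_e)$ be any equilibrium with that pose. Suppose that, for some $C,\alpha,\beta>0$, every initial state near $x_e$ admits an input for which, in local coordinates,

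$$
|x(t)-x_e|+|u(t)-u_e|\le Ce^{-\alpha t}|x(0)-x_e|^\beta,\qquad t\ge0 .
$$

Then $\beta\le\frac12$.

*Proof.* Let $A=\partial_xF$ and $B=\partial_uF$. The equilibria at which $[A\ B]$ is surjective form an $m$-dimensional manifold. Their poses therefore form a null set in $SE(3)$.

At any other equilibrium, there is a row vector $\ell\ne0$ with $\ell[A\ B]=0$. Hence $\ell\dot x=O(|x-x_e|^2+|u-u_e|^2)$. Integration over $[0,\infty)$ gives

$$
|\ell(x(0)-x_e)|\le C'|x(0)-x_e|^{2\beta}.
$$

Letting $x(0)\to x_e$ in the direction $\ell^T$ yields $2\beta\le1$. ∎

Ordinary exponential stabilization by Lipschitz feedback corresponds to $\beta=1$. Achieving it at every pose does require six inputs.

## IV. STABILIZATION OF THE EQUILIBRIA

Near an equilibrium, write $R=\exp(\theta_\times)R_e$, $z=Pd$, and $\tilde y_j=y_j+g\Omega_j^{-2}e_3$. The error and the input deviation are

$$
x=(p-p_e,\theta,z,\tilde y_j,\dot p,\omega,\dot z,\sigma,\dot y_j)\in\mathbb R^{47},\qquad u=\gamma-g .
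$$

The controller reads the state once per period $T$ and applies

$$
u(t)=U\big(t-kT,\;x(kT);\;R_e\big),\qquad kT\le t<(k+1)T. \tag{4}
$$

If the desired pose moves, (4) uses its value at time $kT$. In that case $x(t)$ denotes the error from the equilibrium at the current desired pose.

**Theorem 1 (One input suffices).** Fix any base, link, and friction coefficient as in Sec. II-B. Take $\Lambda$ sufficiently large, then $\eta>0$ sufficiently small, then $\varepsilon>0$ sufficiently small. There are constants $T,r_0,\delta_0,C>0$, independent of the pose, and a function $U$, continuous in its first two arguments, for which (2) and (4) have the following properties.

1. For every desired pose in $SE(3)$ and every $|x(0)|\le r_0$,
$$
|x(t)|+|f(t)-Mg|\le C\big(2^{-t/T}|x(0)|\big)^{1/2},\qquad t\ge0.
$$
2. Let the desired pose move with speed at most $\delta\le\delta_0$, and let a measurable disturbance of norm at most $\delta$ be added to the state equation. If $|x(0)|\le r_0$, then
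$$
|x(t)|+|f(t)-Mg|\le C\big(2^{-t/T}|x(0)|+\delta\big)^{1/2},\qquad t\ge0.
$$

The thrust remains positive in both cases.

*Proof.* See Appendix C. ∎

Together with Proposition 1, this gives the minimum counts stated in the Introduction. Proposition 2 shows that the exponent $\frac12$ is optimal, and that two to five inputs cannot improve it.

Statement 2 also allows large maneuvers. Starting from hover, the vehicle can follow any smooth path of finite length in $SE(3)$, such as a complete roll at fixed position, and then converge to its endpoint. The tracking error and the thrust ripple tend to zero as the path is traversed more slowly.

**Remark 1.** A continuously differentiable time-invariant state feedback cannot stabilize $\Sigma_1$. Brockett's necessary condition [12] requires the values of the vector field to cover a neighborhood of zero. A value whose only nonzero entry is $\dot\sigma$ would give $\dot L=I_a\dot\sigma d$, whereas (3) gives $d\cdot\dot L=0$.

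The proof of Theorem 1 uses the following test. A family of vectors *positively spans* a space if no nonzero linear form is nonnegative on all of them. A *harmonic solution* of $\dot x=Ax+Bu$ is a solution of the form $\operatorname{Re}\big((\hat x,\hat u)e^{\mathrm i\nu t}\big)$ with $\nu>0$.

**Lemma 1 (Second-order test).** Let $\dot x=F(x,u;R_e)$ have $m<6$ inputs, be smooth in all its arguments, and satisfy $F(0,0;R_e)=0$. Let $(A,B)$ be its linearization at the origin. Suppose that the following hold for each $R_e$ in a compact set $\mathcal K\subset SO(3)$.

- **(C1)** Every nonzero eigenvalue of $A$ has negative real part.
- **(C2)** $\dim\ker[A\ B]=6$.
- **(C3)** There is a smooth $\Phi(x)\in\mathbb R^{6-m}$ with $\dot\Phi=O(|x|^2+|u|^2)$, such that the means of the quadratic part of $\dot\Phi$ over harmonic solutions positively span $\mathbb R^{6-m}$.

Then there are $T,r_0,C>0$, uniform on $\mathcal K$, and inputs $U(t,x_0;R_e)$, continuous in $(t,x_0)$, such that the solution from any $|x_0|\le r_0$ satisfies

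$$
|x(t)|+|u(t)|\le C|x_0|^{1/2}\ \text{ on }[0,T],\qquad |x(T)|\le\tfrac12|x_0|. \tag{5}
$$

*Proof.* See Appendix A. ∎

## V. THE ALL-PASSIVE DESIGN

The same test applies to the architecture set aside in [1]. Here no parameter needs to be small or large.

Remove the tuned masses and attach $N\ge4$ identical pendulum links by viscous ball joints. The joints are at points $p_j$ of the base frame, measured from the base's CoM. Link $j$ carries one propeller, with thrust $f_jd_j$ and drag torque $k_jf_jd_j$. We assume a *balanced layout*: $\sum p_j=0$ and $\sum k_j=0$.

We also assume *slender links*, meaning $I_a=0$. Friction then transmits the drag torque to the base while link $j$ turns about its own axis at relative rate $k_jf_j/b$. Like the propeller angle, this axial angle is not part of the state.

Put $M=m_b+Nm_p$, $r_j=Rp_j$, $s=(\mu/M)\sum d_j$, and $f_\Sigma=\sum f_jd_j$. Let $\xi=p-s$ be the overall CoM and $L$ the angular momentum about it. The dynamics are

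$$
\Sigma_2:\quad
\begin{cases}
M(\ddot\xi+ge_3)=f_\Sigma,\\
\dot L=\sum_jf_j\big((r_j+s)\times d_j+k_jd_j\big),\\
I_t\,d_j\times\ddot d_j=\mu\,d_j\times(f_\Sigma/M+\ddot s+\ddot r_j)-b\big(d_j\times\dot d_j-\omega+(\omega\cdot d_j)d_j\big).
\end{cases} \tag{6}
$$

Every pose has the equilibrium $d_j=e_3$, $f_j=Mg/N$, which has no internal forces.

**Theorem 2 (No servomotors are needed).** Let $\mathcal K$ be a compact set of attitudes $R_e$ at which the $5\times N$ matrix with columns

$$
(1,\ k_j,\ p_j\times n),\qquad n=R_e^Te_3, \tag{7}
$$

has rank four. Then Statements 1 and 2 of Theorem 1 hold for $\Sigma_2$ and desired attitudes in $\mathcal K$, with $\sum_j|f_j-Mg/N|$ in place of $|f-Mg|$. The controller consists of a smooth inner loop and a sampled loop of the form (4). This holds for all $m_b,m_p,c,b>0$, all $I_t\ge m_pc^2$, and all positive definite $J$.

*Proof.* See Appendix D. ∎

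For $N=5$, the rank condition holds on all of $SO(3)$ whenever the five vectors $(1,k_j,p_j)$ are linearly independent. For example, place three joints at the vertices of a centered equilateral triangle, with drag ratio $2k\ne0$. Place the other two at opposite nonzero points of its normal axis, with drag ratio $-3k$. The matrix with columns $(1,k_j,p_j)$ then has nonzero, mutually orthogonal rows.

For four joints on a square with alternating drag ratios $\pm k\neq0$, the condition holds exactly when the plane of the square is not vertical.

Theorem 2 is consistent with the negative result of [2], which concerns feedback linearization in the plane. Our proof uses simultaneous yaw and tilt oscillations, which a planar model does not contain.

## VI. CONCLUSION

Locally stable static hovering at every pose, without internal forces, is possible with one input. Fewer than six inputs force a square-root dependence of the transient on the initial error at almost every pose, and one input attains that bound. A five-propeller all-passive design attains it as well.

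These vehicles cannot produce an arbitrary wrench instantaneously. Their additional control authority is of second order, so slow maneuvers and small disturbance margins should be expected. We have not estimated the constants, run simulations, or built a prototype. Finding parameters with useful performance remains open.

## APPENDIX

We use three elementary facts about a finite positively spanning family $(V_i)$.

- Invertible linear maps preserve the property.
- Small perturbations preserve it, since it means $\min_{|\lambda|=1}\max_i(-\lambda\cdot V_i)>0$. The allowed perturbation is uniform when the family depends continuously on a compact parameter.
- Every vector is a nonnegative combination of the $V_i$, by convex separation. Applying this to $-\sum V_i$ gives $\sum\alpha_iV_i=0$ with all $\alpha_i\ge1$.

### A. Proof of Lemma 1

Fix $R_e$ until Step 4. Write $F=Ax+Bu+F_2(x,u)+O(|x|^3+|u|^3)$, with $F_2$ quadratic.

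**1) Compactly supported pulses.** Since $\dot\Phi$ has no linear part, $\Phi'(0)[A\ B]=0$. Its quadratic part is

$$
\Phi'(0)F_2+\Phi''(0)(x,Ax+Bu).
$$

Along a solution of the linearization, the second term is a time derivative. The means in (C3) are therefore $\Phi'(0)\langle F_2\rangle$, and so $\Phi'(0)$ has rank $6-m$. By (C2), this is the dimension of the left kernel of $[A\ B]$. Hence every nonzero $\ell$ in that left kernel satisfies $\ell\langle F_2\rangle<0$ for some harmonic solution.

For a smooth compactly supported $\varphi:\mathbb R\to\mathbb R^m$, define the *pulse*

$$
u_\varphi=\det(\partial_tI-A)\varphi,\qquad x_\varphi=\operatorname{adj}(\partial_tI-A)B\varphi .
$$

It solves the linearization and has compact support.

Take $\varphi=\operatorname{Re}\big(\hat ue^{\mathrm i\nu t}/\det(\mathrm i\nu I-A)\big)$ on an interval of length $t_*$, with cutoffs of fixed shape at both ends. The denominator is nonzero by (C1). On that interval, the pulse equals the harmonic solution with input amplitude $\hat u$. Thus $\int F_2\,dt=t_*\langle F_2\rangle+O(1)$ as $t_*\to\infty$.

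By compactness of the unit sphere, there are finitely many pulses $(x_i,u_i)$ such that

$$
\ell\ne0,\quad \ell[A\ B]=0\quad\Longrightarrow\quad \ell\int F_2(x_i,u_i)\,dt<0\ \text{ for some }i. \tag{8}
$$

Translate them so that they have disjoint supports in an interval $(0,\tau)$.

**2) Spanning the generalized kernel.** Let $\pi$ be the spectral projection onto the generalized kernel $X_0$ of $A$. Let $A_0=A|_{X_0}$, which is nilpotent. Define

$$
q_i=\int e^{-A_0t}\pi F_2(x_i,u_i)\,dt .
$$

Delaying pulse $i$ by $k\tau$ replaces $q_i$ by $e^{-A_0k\tau}q_i$.

Let $W$ be the sum of the ranges of $A_0^k\pi B$ over $k\ge0$. Choose a finite list of smooth inputs $v$, supported in $(0,\tau)$ and closed under change of sign, whose vectors $\int e^{-A_0t}\pi Bv\,dt$ span $W$. This is possible because a form that annihilates all such integrals annihilates $e^{-A_0t}\pi B$ identically.

We claim that, for some $k_0$, these vectors together with the $e^{-A_0k\tau}q_i$, $0\le k<k_0$, positively span $X_0$. Suppose not. Intersecting nested nonempty compact sets of unit forms gives $\lambda\ne0$ with

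$$
\lambda|_W=0,\qquad \lambda e^{-A_0k\tau}q_i\ge0\quad\text{for all }i\text{ and all }k\ge0 .
$$

Let $\kappa$ be the largest integer with $\lambda A_0^\kappa\ne0$, and put $\ell=\lambda(-A_0)^\kappa\pi$. Then $\ell\ne0$, $\ell A=0$, and $\ell B=0$. Divide the inequalities by $k^\kappa$ and let $k\to\infty$. This gives $0\le\ell q_i=\ell\int F_2(x_i,u_i)\,dt$ for all $i$, contradicting (8).

**3) The feedback.** Relabel the spanning vectors as $V_i$. Indices $i\in\mathcal Q$ correspond to the delayed pulses $(x_i,u_i)$, and indices $i\in\mathcal L$ to the inputs $v_i$.

Choose linear forms $\psi_i$ with $\sum\psi_i(x_0)V_i=-\pi x_0$, and numbers $\alpha_i\ge1$ with $\sum\alpha_iV_i=0$. For a large constant $C_0$, the functions $c_i=\psi_i(x_0)+C_0\alpha_i|x_0|$ are continuous, nonnegative, and $O(|x_0|)$. They satisfy $\sum c_iV_i=-\pi x_0$. Define

$$
U(t,x_0)=\sum_{i\in\mathcal Q}\sqrt{c_i}\,u_i(t)+\sum_{i\in\mathcal L}c_iv_i(t).
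$$

Let $x^{(1)}=\sum_{\mathcal Q}\sqrt{c_i}\,x_i$, and let $x^{(2)}$ solve

$$
\dot x^{(2)}=Ax^{(2)}+\sum_{\mathcal L}c_iBv_i+\sum_{\mathcal Q}c_iF_2(x_i,u_i),\qquad x^{(2)}(0)=x_0 .
$$

The pulses have disjoint supports, so they produce no cross terms in $F_2$. On any fixed $[0,T]$, the sum $x^{(1)}+x^{(2)}$ therefore solves the nonlinear equation up to a residual $O(|x_0|^{3/2})$. Gronwall's inequality gives

$$
x=x^{(1)}+x^{(2)}+O(|x_0|^{3/2}).
$$

By construction, $\pi x^{(2)}(k_0\tau)=e^{A_0k_0\tau}\big(\pi x_0+\sum c_iV_i\big)=0$. After time $k_0\tau$, the term $x^{(1)}$ vanishes, and $x^{(2)}$ decays exponentially by (C1). For every sufficiently large $T$, we thus have $|x^{(2)}(T)|\le|x_0|/4$. Fixing such a $T$ and then taking $r_0$ small proves (5).

**4) Uniformity.** For nearby values of $R_e$, keep the same functions $\varphi$ and $v_i$. Let $\pi$ be the spectral projection for the eigenvalues near zero, and let $A_0$ be the restriction of $A$ to its range. This range and the vectors $V_i$ vary continuously. They remain positively spanning, with $\psi_i$ and $\alpha_i$ locally bounded.

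Step 3 does not use nilpotence, so it applies with locally uniform constants. Cover $\mathcal K$ by finitely many such neighborhoods. Choose a common $T$, and then common $r_0$ and $C$. ∎

### B. Lemma 2 and Its Proof

This lemma is the reason for the choice (1).

**Lemma 2.** Let $n$ be a unit vector, and put $P_n=I-nn^T$ and $G=(\chi I+\mathrm iH_j)^{-1}$. The 25 vectors

$$
W_{j,\chi}=\Big(j^2P_n\operatorname{Re}Gn,\quad j^2\operatorname{Re}\big(\overline{n^TGn}\;P_nGn\big),\quad j^{-1}\det[n,\operatorname{Re}Gn,\operatorname{Im}Gn]\Big),
$$

with $j=1,\dots,5$ and $\chi\in\{0,\pm1,\pm2\}$, positively span $n^\perp\times n^\perp\times\mathbb R$.

*Proof.* We first show that, for $\lambda\perp n$ and $|\rho|\le\frac12$,

$$
\lambda^T(S_j+\rho S_j^2)n=0\ \text{ for }j=1,\dots,4\quad\Longrightarrow\quad\lambda=0. \tag{9}
$$

The matrix $X=\lambda n^T+n\lambda^T$ is symmetric, traceless, and singular. The four equations read

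$$
X_{11}-X_{22}=\rho X_{33},\qquad 2X_{12}=\rho X_{33},\qquad 2X_{13}=\rho X_{22},\qquad 2X_{23}=\rho X_{11}.
$$

If $X_{33}=0$, these equations and the zero trace give $X=0$, so $\lambda=Xn=0$. Otherwise, rescale so that $X_{33}=-2$. The upper left block of $X$ is then

$$
\begin{pmatrix}1-\rho&-\rho\\-\rho&1+\rho\end{pmatrix},
$$

which is positive definite. Its Schur complement is at most $-2$. Thus $X$ is invertible, a contradiction. This proves (9).

Now let $(\lambda_1,\lambda_2,\lambda_3)\in n^\perp\times n^\perp\times\mathbb R$ have nonnegative product with every $W_{j,\chi}$.

**1) $\lambda_2=0$.** For $\chi=0$ we have $G=-\mathrm i(3I+S_j)$, so

$$
W_{j,0}=\big(0,\ j^2(3+n^TS_jn)P_nS_jn,\ 0\big).
$$

The scalar factor is positive, so $\lambda_2^TS_jn\ge0$ for all $j$. These five numbers add up to zero, so all of them vanish. Apply (9) with $\rho=0$.

**2) $\lambda_1=0$.** Put $\Gamma=(\chi^2I+H_j^2)^{-1}$ and $\Delta_j=\det[n,H_jn,H_j^2n]$. Then $\operatorname{Re}Gn=\chi\Gamma n$ and $\operatorname{Im}Gn=-\Gamma H_jn$. Factoring out $\Gamma$ gives

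$$
\det[n,\operatorname{Re}Gn,\operatorname{Im}Gn]=-\chi\,\Delta_j\det\Gamma .
$$

The first and third components of $W_{j,\chi}$ are odd in $\chi$. Since $\lambda_2=0$, the inequalities are therefore equalities:

$$
j^3\lambda_1^T\operatorname{adj}(\chi^2I+H_j^2)\,n=\lambda_3\Delta_j,\qquad\chi=1,2. \tag{10}
$$

For any $3\times3$ matrix $E$,

$$
\operatorname{adj}(\chi^2I+E)=\chi^4I+\chi^2\big((\operatorname{tr}E)I-E\big)+\operatorname{adj}E .
$$

Subtracting the two cases of (10) and using $\lambda_1\perp n$ yields $\lambda_1^TH_j^2n=0$. For $j\le4$, the eigenvalues of $S_j$ are $0,\pm1$. Evaluation at these values verifies that

$$
H_j^2=\tfrac19I-\tfrac3{32}\big(S_j-\tfrac{13}{27}S_j^2\big).
$$

Apply (9) with $\rho=-13/27$.

**3) $\lambda_3=0$.** By (10), it suffices to find $j$ with $\Delta_j\ne0$. Each of $H_j$ and $S_j$ is a polynomial in the other. Hence $\Delta_j\ne0$ exactly when $\det[n,S_jn,S_j^2n]\ne0$.

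For $j\le4$, the last determinant is a nonzero multiple of the product of the coordinates of $n$ in an eigenbasis of $S_j$. Up to nonzero constants, these four products are

$$
n_1n_2n_3,\qquad(n_1^2-n_2^2)n_3,\qquad(n_1^2-n_3^2)n_2,\qquad(n_2^2-n_3^2)n_1 .
$$

They vanish together only on the coordinate axes. For $n=e_1,e_2,e_3$, the determinant with $j=5$ equals $-1,-1,2$, respectively. ∎

### C. Proof of Theorem 1

We verify (C1)–(C3) with $m=1$ and $\mathcal K=SO(3)$. The error dynamics do not depend on $p_e$.

**1) Conditions (C1) and (C2).** Put

$$
J_e=R_eJR_e^T,\qquad D_j^e=R_eD_jR_e^T,\qquad I_r=I_t-\mu^2/M>0,\qquad \mathcal I=\operatorname{diag}(I_r,I_r,I_a).
$$

Let $\tilde y=\sum\tilde y_j$. The first-order variation of $R_ew_j$ is $\tilde w_j=\tilde y_j+g\Omega_j^{-2}\theta\times e_3$. Using $d\times a=d\times\ddot s$, the linearization of (2) consists of $\dot\theta=\omega$, $\dot z=\varpi\times e_3$, $\sigma=\varpi_3$, and

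$$
\ddot p=ue_3+gz+(\mu/M)\ddot z-\varepsilon\ddot{\tilde y},\qquad
\ddot{\tilde y}_j+D_j^e\dot{\tilde w}_j+\Omega_j^2\tilde y_j=-\ddot p, \tag{11}
$$

$$
\begin{aligned}
\mathcal I\dot\varpi&=-b(\varpi-\omega)-\varepsilon\mu\,e_3\times\ddot{\tilde y},\\
J_e\dot\omega&=b(\varpi-\omega)-\varepsilon Mg\sum_j\Omega_j^{-2}e_3\times D_j^e\dot{\tilde w}_j .
\end{aligned} \tag{12}
$$

A constant solution has zero velocities and $u=0$, $z=0$, $\tilde y_j=0$. The variables $p$ and $\theta$ are free. This proves (C2).

For every $\varepsilon$, the linearization with $u=0$ has the polynomial solutions

$$
\varpi=\omega=\text{const},\quad\theta=\theta_0+t\omega,\quad z=z_0+t\,\omega\times e_3,\quad\tilde y_j=-g\Omega_j^{-2}z,\quad\ddot p=gz .
$$

They have $3+3+2+6=14$ free parameters. Zero is therefore an eigenvalue of algebraic multiplicity at least 14.

At $\varepsilon=0$, the system is block triangular. The equation

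$$
\tfrac{d}{dt}(\varpi-\omega)=-b(\mathcal I^{-1}+J_e^{-1})(\varpi-\omega)
$$

gives three negative eigenvalues. The five damped oscillators give 30 eigenvalues with negative real part. These 33 eigenvalues stay in the open left half-plane for small $\varepsilon$, uniformly in $R_e$. Since $33+14=47$, (C1) follows.

**2) The function $\Phi$.** Define

$$
Z=\sum_j\Omega_j^{-2}(\dot s+\dot y_j+R_eD_jw_j),\qquad E=\sum_j\Omega_j^{-2}(R-R_e)D_j\dot w_j .
$$

Both are functions of the state, and $E$ vanishes to second order. The first two equations of (2) give

$$
\dot Z+E=-y-\Big(\sum_j\Omega_j^{-2}\Big)\gamma d. \tag{13}
$$

Take $\Phi=(\Phi_1,\Phi_2)\in\mathbb R^3\times e_3^\perp$, with

$$
\Phi_1=\frac{L}{\varepsilon M}-gZ\times e_3,\qquad
\Phi_2=P\big[h-\mu\,e_3\times\dot s+b(e_3\times d-\theta)\big].
$$

By (3), (13), and the link equation in (2), their exact derivatives are

$$
\begin{aligned}
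\dot\Phi_1&=\dot Z\times(\gamma d-ge_3)+E\times\gamma d,\\
\dot\Phi_2&=P\big[(d-e_3)\times(\mu\ddot s-b\dot d)-b\sigma d+b(\omega-\dot\theta)\big].
\end{aligned}
$$

Up to third-order terms, $\omega=\dot\theta+\frac12\theta\times\dot\theta$. Hence neither derivative has a linear part. Using (13) again, their quadratic parts are

$$
\begin{aligned}
\dot\Phi_1^{(2)}&=-\tilde y\times(ue_3+gz)+g\sum_j\Omega_j^{-2}(\theta\times D_j^e\dot{\tilde w}_j)\times e_3,\\
\dot\Phi_2^{(2)}&=\varepsilon\mu\,(e_3\cdot\ddot{\tilde y})\,e_3\times z-b\sigma z+\tfrac b2P(\theta\times\omega).
\end{aligned} \tag{14}
$$

**3) Condition (C3).** For $j=1,\dots,5$ and $\chi\in\{0,\pm1,\pm2\}$, consider the harmonic solution with

$$
\nu=\Omega_j\sqrt{1-\eta\chi},\qquad\hat u=\eta\,\Omega_j^2 ,
$$

where $\eta<\frac12$. It exists and is unique by (C1). Apply the following invertible linear change to the means of (14):

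$$
Q_1=\langle\dot\Phi_1^{(2)}\rangle\times e_3,\qquad
Q_2=\varepsilon^{-2}\langle\dot\Phi_2^{(2)}\rangle\times e_3,\qquad
Q_3=-\frac{e_3\cdot\langle\dot\Phi_1^{(2)}\rangle}{\varepsilon g}.
$$

We take three successive limits. Each is uniform in $R_e\in SO(3)$.

*First limit: $\varepsilon\to0$.* The amplitudes are smooth in $(\varepsilon,R_e)$ down to $\varepsilon=0$, because $\mathrm i\nu$ is not an eigenvalue there. At $\varepsilon=0$, equations (12) are unforced, so the amplitudes of $\omega,\varpi,\theta,z$ vanish. By (11), the amplitude of $\tilde y$ is then

$$
\hat y=-\hat u\sum_{k=1}^5\big((\Omega_k^2-\nu^2)I+\mathrm i\nu D_k^e\big)^{-1}e_3. \tag{15}
$$

Write $z=\varepsilon z^\circ+O(\varepsilon^2)$, and likewise for $\omega,\varpi,\theta,\sigma$. The circled variables solve (12) with the explicit factors $\varepsilon$ removed and the forcing terms evaluated at $\varepsilon=0$. From here on, $M$ and $I_r$ denote their values at $\varepsilon=0$. By (14), the limits are

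$$
\begin{aligned}
Q_1&=\langle uP\tilde y\rangle,\\
Q_2&=-\mu\nu^2\langle(e_3\cdot\tilde y)z^\circ\rangle+b\big\langle\tfrac12\theta^\circ\times\omega^\circ-\sigma^\circ z^\circ\big\rangle\times e_3,\\
Q_3&=\langle\det[e_3,\tilde y,z^\circ]\rangle .
\end{aligned} \tag{16}
$$

*Second limit: $\eta\to0$.* Now $\nu\to j\Lambda$, and only the term $k=j$ survives in (15). With $n=R_e^Te_3$ and $G$ as in Lemma 2,

$$
\hat y\to-R_eGn,\qquad Q_1/\eta\to\tfrac12j^2\Lambda^2P\operatorname{Re}\hat y .
$$

The forcing in the base equation tends to zero, since $D_k=O(\eta)$ and the mass amplitudes stay bounded. The limiting amplitudes of the circled variables therefore satisfy

$$
(\mathrm i\nu\mathcal I+bI)\hat\varpi-b\hat\omega=\mu\nu^2e_3\times\hat y,\qquad(\mathrm i\nu J_e+bI)\hat\omega=b\hat\varpi. \tag{17}
$$

*Third limit: $\Lambda\to\infty$.* The vector $\hat y=-R_eGn$ does not depend on $\Lambda$. The second equation of (17) gives $|\hat\omega|=O(|\hat\varpi|/\nu)$. The first then gives $\hat\varpi=O(\nu)$, so $\hat\omega=O(1)$ and

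$$
\hat\varpi=\frac{\mu\nu^2}{\mathrm i\nu I_r+b}\,e_3\times\hat y+O(\nu^{-1}).
$$

Consequently, $\hat\theta$ and $\hat\sigma$ are $O(\nu^{-1})$, and

$$
\hat z=\frac{\hat\varpi\times e_3}{\mathrm i\nu}=-\frac{\mu}{I_r}\Big(1+\frac{\mathrm ib}{I_r\nu}\Big)P\hat y+O(\nu^{-2}).
$$

The mean product of two scalar harmonics with amplitudes $\alpha,\beta$ is $\frac12\operatorname{Re}(\bar\alpha\beta)$. Also, $\overline{\hat y}\times\hat y=2\mathrm i\operatorname{Re}\hat y\times\operatorname{Im}\hat y$. Substitution in (16) yields

$$
Q_2=\frac{\mu^2\nu^2}{2I_r}\operatorname{Re}\big(\overline{e_3^T\hat y}\;P\hat y\big)+O(\nu),\qquad
Q_3=\frac{\mu b}{I_r^2\nu}\det[e_3,\operatorname{Re}\hat y,\operatorname{Im}\hat y]+O(\nu^{-2}).
$$

Combining the three limits, we obtain

$$
\lim_{\Lambda\to\infty}\ \lim_{\eta\to0}\ \lim_{\varepsilon\to0}
\left(-\frac{2R_e^TQ_1}{\eta\Lambda^2},\ \ \frac{2I_rR_e^TQ_2}{\mu^2\Lambda^2},\ \ \frac{I_r^2\Lambda Q_3}{\mu b}\right)=W_{j,\chi}.
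$$

The normalization is the same invertible linear map for all 25 vectors. By Lemma 2, their limits positively span at every $R_e$. Compactness of $SO(3)$ and stability under perturbation now give (C3) at all attitudes simultaneously, for $\Lambda$ large, then $\eta$ small, then $\varepsilon$ small.

**4) Statements 1 and 2.** Lemma 1 provides $U$. Iterating (5) gives $|x(kT)|\le2^{-k}|x(0)|$, and Statement 1 follows.

For Statement 2, observe that $|x|$ is the distance to the equilibrium in a fixed metric. This metric is the product of the geodesic distance on $SO(3)$ and the Euclidean distance in the remaining coordinates. Two equilibria differ only in their poses. During one period, the target equilibrium therefore moves by at most $T\delta$.

By Gronwall's inequality, the disturbance changes the trajectory by $O(\delta)$ during that period. Hence, for a uniform constant $C_1$,

$$
|x((k+1)T)|\le\tfrac12|x(kT)|+C_1\delta .
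$$

If $\delta_0$ is small and $C_1\delta_0\le r_0/2$, all sampled errors stay at most $r_0$. Induction gives $|x(kT)|\le2^{-k}|x(0)|+2C_1\delta$. The first bound in (5), with the same $O(\delta)$ correction, gives Statement 2 between samples. Finally, reducing $r_0$ and $\delta_0$ ensures $|f-Mg|<Mg$. ∎

### D. Proof of Theorem 2

Write $z_j=Pd_j$. Let $\bar d$ and $\bar z$ be the averages over the links, and put $\zeta_j=z_j-\bar z$ and $\tilde f_j=f_j-Mg/N$.

**1) The inner loop.** At each state, the pair $(e_3\cdot f_\Sigma,\dot L)$ is a linear function of the thrusts. By (7), this function is onto $\mathbb R^4$ near the equilibrium. Use its smooth right inverse to choose $\tilde f$ so that

$$
e_3\cdot f_\Sigma=M(g+u_0),\qquad\dot L=u_L .
$$

The new input is $u=(u_0,u_L)\in\mathbb R^4$.

With all thrusts equal to $Mg/N$, the vertical force differs from $Mg$ only at second order. By the balanced layout, the torque is then

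$$
\frac{Mg}{N}\sum_j\big(r_j\times(d_j-\bar d)+k_j(d_j-\bar d)\big).
$$

The first-order part of $\tilde f$ therefore satisfies

$$
|\tilde f|\le C\Big(|u|+\sum_j|\zeta_j|\Big). \tag{18}
$$

**2) Conditions (C1) and (C2).** Put $I_r=I_t-N\mu^2/M>0$, and evaluate $r_j$ at $R_e$. The linearization consists of $\ddot\xi=g\bar z+u_0e_3$, $\dot L=u_L$, and

$$
I_r\ddot{\bar z}+b(\dot{\bar z}-\dot\theta\times e_3)=0,\qquad
I_t\ddot\zeta_j+b\dot\zeta_j+\mu g\zeta_j=\mu P(\ddot\theta\times r_j). \tag{19}
$$

A constant solution has zero velocities, $u=0$, and $z_j=0$, with $\xi$ and $\theta$ free. This proves (C2).

For $u=0$, the variables $q=(\theta,z_1,\dots,z_N)$ satisfy $\mathsf M\ddot q+\mathsf D\dot q+\mathsf Kq=0$. Here $\mathsf M$ is the positive definite matrix of the kinetic energy relative to the overall CoM, and

$$
q^T\mathsf Dq=b\sum_j|z_j-\theta\times e_3|^2,\qquad q^T\mathsf Kq=\mu g\sum_j|\zeta_j|^2 .
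$$

Indeed, the rows for the $z_j$ are (19). Pairing the equation with an infinitesimal rigid rotation, which both $\mathsf D$ and $\mathsf K$ annihilate, gives $\dot L=0$.

Suppose $e^{\lambda t}q$ is a solution with $\lambda\ne0$ and $\operatorname{Re}\lambda\ge0$. Then

$$
\lambda\,q^*\mathsf Mq+q^*\mathsf Dq+\lambda^{-1}q^*\mathsf Kq=0 .
$$

Taking real parts gives $q^*\mathsf Dq=0$. All the $z_j$ are then equal, so $q^*\mathsf Kq=0$, and hence $q=0$. The equation for $\xi$ adds only zero eigenvalues. This proves (C1).

**3) Condition (C3).** Define

$$
\Phi=P\sum_j\big[I_t\,d_j\times\dot d_j-\mu\,e_3\times\dot s+b(e_3\times d_j-\theta)\big]\in e_3^\perp .
$$

Differentiate using (6), the identity $\sum\ddot r_j=0$, and

$$
\sum_jd_j\times f_\Sigma=N\bar d\times\sum_j\tilde f_j(d_j-\bar d).
$$

The linear terms cancel, and the quadratic part is

$$
\dot\Phi^{(2)}=\mu\sum_j\Big(\frac NM\tilde f_j-e_3\cdot(\ddot\theta\times r_j)\Big)e_3\times\zeta_j-Nb\,\dot\theta_3\,\bar z+\frac{Nb}2P(\theta\times\dot\theta). \tag{20}
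$$

For a horizontal unit vector $v$, prescribe $\theta=(e_3+v)\cos\nu t$ and $u_0=0$. Take the harmonic solutions of (19) and of the equation for $\xi$, and set $u_L=\dot L$. This is a harmonic solution of the full linearization. The amplitude of $\bar z$ is $b(b+\mathrm i\nu I_r)^{-1}v\times e_3$.

As $\nu\to0$, both $\zeta_j$ and $u_L$ are $O(\nu^2)$. By (18), so is $\tilde f$. The sum in (20) is therefore $O(\nu^4)$. The last term vanishes because $\theta$ has a fixed axis. The middle term gives

$$
\langle\dot\Phi^{(2)}\rangle=\tfrac12NI_r\nu^2\,v\times e_3+O(\nu^4).
$$

For small $\nu$, the choices $v=\pm e_1,\pm e_2$ give a positively spanning family in $e_3^\perp$. This proves (C3).

Lemma 1 now applies with $m=4$. The two estimates follow as in Step 4 of Appendix C, since the inner loop satisfies $|\tilde f|\le C(|x|+|u|)$. ∎
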